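# The Size of Universal Representation Interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a pair of random variables can be compressed before the training loss is known. Xu and Zheng showed that the Hirschfeld–Gebelein–Rényi (HGR) maximal correlation functions form an interface from which feature adapters can minimize every D-loss. We allow arbitrary interfaces and an excess loss $\epsilon$. For Lipschitz D-losses on bounded $k$-dimensional features, we prove that the smallest interface takes $\exp(\epsilon^{-k+o(1)})$ bits in the worst case, although any single loss needs only $O(\log(1/\epsilon))$ bits. For the lower bound, we construct a source whose maximal correlation functions have entropy $\exp(\Omega(\epsilon^{-k}))$, of which every such interface must keep 99%. For the upper bound, we construct an interface whose size does not depend on the source. Finally, we show that tuning $d$ regularization weights during inference takes $\epsilon^{-d/2}$ bits in the worst case, up to a logarithmic factor.

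## I. Introduction

Pretrained representations are often frozen and then reused under objectives that were unknown during pretraining. Xu and Zheng [1] gave a statistical foundation for this practice. They identified a family of losses, called D-losses, that contains cross entropy, hinge loss and their regularized forms. Each D-loss is minimized by functions of the HGR maximal correlation functions $f^*(X), g^*(Y)$, so one can store this pair as an interface and train only an adapter for each new loss. Since $f^*(X), g^*(Y)$ are minimal sufficient statistics, they regard the interface as informationally efficient.

Minimal sufficient statistics can, however, be as large as the data, and it is natural to ask what can be saved by tolerating a small excess loss. Lin and Mei [2] bound downstream risks through approximate sufficiency. Gopalan et al. [3] determine, up to logarithms, how many linear statistics of a scalar label serve all convex Lipschitz losses. Closest to our question, Hu et al. [4], building on [5], characterize by the dual VC dimension the number of bits needed to evaluate every function in a given class. There, each task names the function to be recovered. A D-loss sees only the joint law of the features, so any two feature pairs with the same law are equally good for it. To our knowledge, the interface size needed for D-losses has not been determined.

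In this paper, we determine its exponent. Let $R_k(\epsilon)$ be the worst-case size of the smallest interface from which every Lipschitz D-loss on $[-1,1]^k$-valued features can be minimized to within $\epsilon$. For fixed $k$ and small $\epsilon$, we prove
$$
\exp\big(c\,\epsilon^{-k}\big)\;\le\; R_k(\epsilon)\;\le\;\exp\big(C\epsilon^{-k}\log^{2k+4}(1/\epsilon)\big). \tag{1}
$$
Size is the logarithm of the alphabet size, so the alphabets must be doubly exponential even for scalar features. The lower bound (Theorem 1) allows randomized encoders and unrestricted adapters. It shows that the interface of [1] can be nearly incompressible at entropy $\exp(c\epsilon^{-k})$. The upper bound (Theorem 2) shows that compression is always possible above the right side of (1). We then derive the corresponding limits on the interface dimension and on the inference-time hyperparameter tuning proposed in [1].

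## II. Notations and Preliminaries

A *source* is a pair $(X,Y)$ of random variables on finite alphabets. We fix $k\ge1$ and write $Q=[-1,1]^k$, $\Omega=Q\times Q$ and $[n]=\{1,\dots,n\}$. We use $|\cdot|$ for Euclidean norms and cardinalities, and $\|\cdot\|$ for the $L^2$ norm of a random variable. Logarithms are natural. The positive constants $c,C$ may change between occurrences and depend only on $k$, unless stated otherwise. A function $\gamma(u,v)$ on $\Omega$ is *biconvex* if it is convex in $u$ for each $v$ and convex in $v$ for each $u$.

### A. Maximal Correlation and D-Losses

The maximal correlation functions $f^*,g^*$ list the left and right singular functions of $g\mapsto\mathbb E[g(Y)|X]$ that have zero mean and a positive singular value.

We consider features $f\colon\mathcal X\to Q$ and $g\colon\mathcal Y\to Q$. A real functional $L(f,g)$, defined for all sources, is a *D-loss* [1, Definition 4] if:

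- **(D1)** it depends only on the law $\mu$ of $(f(X),g(Y))$, so we may write it as $L(\mu)$;
- **(D2)** whenever $X-s(X)-t(Y)-Y$ is a Markov chain, replacing $f,g$ by $\mathbb E[f(X)|s(X)]$, $\mathbb E[g(Y)|t(Y)]$ does not increase it.

**Fact 1** ([1, Properties 4 and 6, Theorem 3]). *For biconvex $\gamma$, both $\mathbb E_{P_{X,Y}}[\gamma(f,g)]$ and $\mathbb E_{P_XP_Y}[\gamma(f,g)]$ are D-losses. Nonnegative combinations of D-losses are D-losses. A D-loss that attains its minimum attains it at a pair $(\phi\circ f^*,\psi\circ g^*)$.*

### B. Covering and Approximation

Let $\mathsf N(\mathcal H,r)$ be the least number of sup-norm balls of radius $r$ that cover a function class $\mathcal H$. The class *shatters* $z_1,\dots,z_m$ *with margin* $r$ if there are levels $b_i$ and functions $\gamma_s\in\mathcal H$, $s\in\{\pm1\}^m$, with $s_i(\gamma_s(z_i)-b_i)\ge r$ for all $s$ and $i$.

**Fact 2** ([6]). *If a class $\mathcal H$ of $[-1,1]$-valued functions on $n$ points shatters at most $m$ points with margin $1/32$, then $\log\mathsf N(\mathcal H,1/8)\le C(m+1)\log^2(2n)$.*

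**Fact 3** ([7]). *For $d\ge1$ and $0<\epsilon<1$, a compact convex subset of the unit ball of $\mathbb R^{d+1}$ is within Hausdorff distance $\epsilon$ of the convex hull of at most $C_d\,\epsilon^{-d/2}$ of its points.*

## III. Definitions and Basic Properties

### A. Universal Interfaces

An additive tolerance requires a normalization of the losses.

**Definition 1.** The family $\mathscr L_k$ consists of the D-losses that satisfy, for all sources and features,
$$|L(f,g)-L(f',g')|\le\mathbb E\,\big|(f(X),g(Y))-(f'(X),g'(Y))\big|.$$

Up to constant factors, this includes the log loss, hinge loss, negative nested H-score and norm regularizers of [1], restricted to $Q$. A coordinate that [1] constrains to equal $1$ is simply replaced by that constant. We write $v_L(X,Y)=\min_{f,g}L(f,g)$.

**Definition 2.** An *interface* for $(X,Y)$ is a pair $(S,T)$ on finite alphabets $\mathcal S,\mathcal T$ such that $S-X-Y-T$ is a Markov chain. Its *size* is $\log|\mathcal S|+\log|\mathcal T|$. It is *$\epsilon$-optimal* for $L$ if
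$$v_L(S,T)\le v_L(X,Y)+\epsilon,$$
and *$\epsilon$-universal* if it is $\epsilon$-optimal for all $L\in\mathscr L_k$. We denote by $R_k(\epsilon)$ the supremum, over sources, of the least size of an $\epsilon$-universal interface.

The features $\phi(S),\psi(T)$ in $v_L(S,T)$ are the outputs of the *adapters* $\phi,\psi$. By Fact 1, $(f^*(X),g^*(Y))$ is $0$-universal. For a single loss, rounding a minimizer to a grid gives an $\epsilon$-optimal interface of size $2k\log(1/\epsilon)+C$.

### B. Lipschitz D-Losses and Biconvex Functions

Let $\mathcal G$ be the class of biconvex $1$-Lipschitz functions on $\Omega$ that vanish at the origin. It is convex, and compact in the sup norm. A D-loss can be nonlinear in the law, but linear losses already distinguish laws as well as all of $\mathscr L_k$ does. This is a biconvex counterpart of the duality for the convex order [8], [9].

**Proposition 1.** *For finitely supported laws $\mu,\nu$ on $\Omega$,*
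$$\sup_{L\in\mathscr L_k}\big(L(\mu)-L(\nu)\big)=\sup_{\gamma\in\mathcal G}\int\gamma\,d(\mu-\nu).$$

*Proof.* Fact 1 gives "$\ge$". For the converse, fix $L\in\mathscr L_k$. Any coupling of $(U,V)$ and $(U',V')$ is realized by the source $X=(U,U')$, $Y=(V,V')$. Hence $L$ is $1$-Lipschitz in the Wasserstein distance $W_1$. For a finitely supported signed measure $\zeta$ of total mass zero, let
$$\Gamma(\zeta)=\sup\frac{L(\nu'+t\zeta)-L(\nu')}{t},$$
where $t>0$ and both $\nu'$ and $\nu'+t\zeta$ are finitely supported laws. Then $\Gamma$ is finite and positively homogeneous, and $\Gamma(\delta_z-\delta_{z'})\le|z-z'|$.

We claim that $\Gamma$ is subadditive. Suppose $\nu'$ and $\nu'+t(\zeta_1+\zeta_2)$ are laws. Mix both, with weight $a>0$, with the uniform law on the union of the supports of $\zeta_1,\zeta_2$. For large $m$, the two mixtures are joined by a path of laws with alternating increments $(1-a)t\zeta_1/m$ and $(1-a)t\zeta_2/m$. Along this path, $L$ increases by at most $(1-a)t(\Gamma(\zeta_1)+\Gamma(\zeta_2))$. Letting $a\to0$ proves the claim.

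Next, take $u\ne u'$ with midpoint $\bar u$, and let $\zeta=\delta_{(\bar u,v)}-\frac12\delta_{(u,v)}-\frac12\delta_{(u',v)}$. If $\nu'$ and $\nu'+t\zeta$ are laws, then $\nu'=\nu_0+\frac t2(\delta_{(u,v)}+\delta_{(u',v)})$ with $\nu_0\ge0$. Let $Y$ equal $z$ with probability $\nu_0(z)$, and an extra symbol $*$ with probability $t$. Let $X$ consist of $Y$ and an independent fair coin. Set $(f,g)=Y$ when $Y\neq*$. Otherwise, set $g=v$ and let the coin choose $f\in\{u,u'\}$. These features have law $\nu'$, and their conditional expectations given $Y$ have law $\nu'+t\zeta$. Thus (D2) gives $\Gamma(\zeta)\le0$. The same holds with the two arguments exchanged.

By the Hahn–Banach theorem, there is a linear $\Gamma_0\le\Gamma$ with $\Gamma_0(\mu-\nu)=\Gamma(\mu-\nu)$. Our bounds on $\Gamma$ show that $\gamma(z)=\Gamma_0(\delta_z-\delta_0)$ is $1$-Lipschitz and midpoint convex in each argument. Hence $\gamma\in\mathcal G$, and $\int\gamma\,d(\mu-\nu)=\Gamma(\mu-\nu)\ge L(\mu)-L(\nu)$. ∎

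## IV. Incompressible Dependence Structures

We construct a source with exponentially many independent components, and a loss for each component. The main task is to show that no combination of the other components can imitate the one that a loss asks for.

### A. Sources and Losses

Given an integer $n\ge1$, let $h=1/(8kn)$. Let $\pi$ be the law with mass $0.495$ at each of $\pm1$ and mass $h/100$ at each of $\pm jh$, $j\in[4kn]$. Denote its variance by $\sigma^2\in[0.99,1]$, and set $\rho=\sigma^2/(2k)\le1/2$.

For $r\in[k]$, let $I_r=\{jh:4(r-1)n<j\le4rn\}$. Divide each $I_r$ into $n$ blocks of four consecutive points, and let the function $w$ take the values $1,-1,-1,1$ on each block. The blocks divide $\Pi=(I_1\times\dots\times I_k)^2$ into $M=n^{2k}$ boxes. For $\omega\in[-1,1]^M$, define $A_\omega(z)=\omega_b\prod_{j=1}^{2k}w(z_j)$ on the $b$-th box, and $A_\omega=0$ outside $\Pi$. Then:

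- **(A1)** in any single coordinate, $A_\omega$ is $\pi$-orthogonal to the affine functions of that coordinate;
- **(A2)** $\int A_\omega A_\tau\,d\pi^{2k}=\beta\langle\omega,\tau\rangle/M$, where $\beta=(200k)^{-2k}$.

Let $\mu_\omega$ have the density
$$1+\frac{\langle u,v\rangle}{2k}+\frac\rho2A_\omega(u,v)\tag{2}$$
with respect to $\pi^{2k}$. This density is at least $1/4$, and both marginals of $\mu_\omega$ equal $\pi^k$. Given a list $\omega_1,\dots,\omega_N$, we draw $(U_i,V_i)\sim\mu_{\omega_i}$ independently and set
$$X=(U_1,\dots,U_N),\qquad Y=(V_1,\dots,V_N).\tag{3}$$
Denote the scalar coordinates of $X$ and $Y$ by $\xi_\alpha$ and $\eta_\alpha$, for $\alpha\in[N]\times[k]$. The $\xi_\alpha$ are independent with law $\pi$, and so are the $\eta_\alpha$.

**Property 1.** *For the source (3), $X$ and $Y$ are functions of $f^*(X)$ and $g^*(Y)$, respectively. Moreover, let $f=\phi(S)$ and $g=\psi(T)$ be scalar features of any interface. Write $f=\sum a_\alpha\xi_\alpha+f^\perp$ and $g=\sum b_\alpha\eta_\alpha+g^\perp$, with $f^\perp$ orthogonal to all $\xi_\alpha$ and $g^\perp$ orthogonal to all $\eta_\alpha$. Then*
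$$\operatorname{cov}(f,g)\le\rho\sigma^2\langle a,b\rangle+\frac\rho2\|f^\perp\|\|g^\perp\|.\tag{4}$$

*Proof.* By (2) and (A1), the conditional expectation operator of $\mu_\omega$ is an orthogonal sum of three parts. It fixes constants, maps $v_j$ to $\rho u_j$, and has norm at most $\rho/2$ on the complement, since $|A_\omega|\le1$. The operator of (3) is the tensor product of these operators. Apart from the constants, it has the singular value $\rho$ on the span of the coordinates, and its other singular values are at most $\max(\rho/2,\rho^2)=\rho/2$.

This proves the first claim, and (4) for functions of $X$ and $Y$. For a general interface, pass to $\mathbb E[f|X]$ and $\mathbb E[g|Y]$. This preserves $a$, $b$ and the covariance, and does not increase the norms of the residuals. ∎

For scalar features, we use a rescaled negative H-score [10] with weight decay:
$$\ell(f,g)=-\operatorname{cov}(f,g)+\frac1{8k}\|f\|^2\|g\|^2+\frac\rho4\big(\|f\|^2+\|g\|^2+\sigma^2\big).$$
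Note that $\ell(\xi_\alpha,\eta_\alpha)=0$.

Fix a smooth function $\chi$ on $\mathbb R^{2k}$ that equals $1$ near the origin and is supported in $\{|z|<1/2\}$. For $\tau\in[-1,1]^M$, let
$$\Psi_\tau(z)=\sum_{z'\in\Pi}A_\tau(z')\,\chi\big((z-z')/h\big).$$
The summands have disjoint supports, so the gradient and Hessian of $h^2\Psi_\tau$ are bounded by $C$. At each $z'$ in the support of $\pi^{2k}$, $\Psi_\tau$ has value $A_\tau(z')$ and gradient zero. For such $z'$ and all $z$, we therefore have
$$h^2|\Psi_\tau(z)-A_\tau(z')|\le C|z-z'|^2.\tag{5}$$
Our losses are
$$L_\tau(f,g)=c_0\Big(\sum_{j=1}^k\ell(f_j,g_j)-\kappa h^2\,\mathbb E[\Psi_\tau(f,g)]\Big),\tag{6}$$
where $c_0,\kappa>0$ are sufficiently small constants depending only on $k$.

**Property 2.** *For all $n$ and all $\tau\in[-1,1]^M$, we have $L_\tau\in\mathscr L_k$.*

*Proof.* Up to an additive constant, $L_\tau/c_0=\mathbb E_{P_{X,Y}}[\gamma_1(f,g)]+\mathbb E_{P_XP_Y}[\gamma_2(f,g)]$, where
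$$\gamma_1=-\langle u,v\rangle+\frac\rho4(|u|^2+|v|^2)-\kappa h^2\Psi_\tau,\qquad\gamma_2=\langle u,v\rangle+\frac1{8k}\sum_ju_j^2v_j^2.$$
For small $\kappa$, both functions are biconvex and $C$-Lipschitz on $\Omega$. The claim follows from Fact 1 and the choice of $c_0$. ∎

### B. Rigidity of Near-Optimal Features

We first show that a small value of $\ell$ forces bounded features to be close to a single coordinate. This is an estimate of Friedgut–Kalai–Naor type [11], which we prove directly for $\pi$.

**Lemma 1.** *If $f,g$ in Property 1 take values in $[-1,1]$, then there are $\alpha$ and $s\in\{\pm1\}$ with*
$$\|f-s\xi_\alpha\|^2+\|g-s\eta_\alpha\|^2\le C\,\ell(f,g).$$

*Proof.* Expanding the squares gives
$$\ell=\big[\rho\|f\|\|g\|-\operatorname{cov}(f,g)\big]+\frac\rho4\big(\|f\|-\|g\|\big)^2+\frac1{8k}\big(\|f\|\|g\|-\sigma^2\big)^2.$$
The bracket is nonnegative by (4). The last two terms then give $\big|\|f\|-\sigma\big|\le C\sqrt\ell$. The first two terms and (4) give
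$$2\ell\ge\frac\rho2\big(\|f\|^2+\|g\|^2\big)-\operatorname{cov}(f,g)\ge\frac{\rho\sigma^2}2|a-b|^2+\frac\rho4\big(\|f^\perp\|^2+\|g^\perp\|^2\big).$$
Hence $\big||a|-1\big|\le C\sqrt\ell$. There is thus a unit vector $a'$ such that $f$ is within $C\sqrt\ell$ of $F=\sum a'_\alpha\xi_\alpha$, and $g$ is within $C\sqrt\ell$ of $\sum a'_\alpha\eta_\alpha$, in $L^2$. Since $|f|\le1$, we obtain $\|(|F|-1)_+\|\le C\sqrt\ell$.

Let $a'_\alpha$ be an entry of largest modulus, with sign $s$, and put $t=(1-a_\alpha'^2)^{1/2}$. The distance from $a'$ to the signed basis vector $se_\alpha$ is at most $\sqrt2\,t$. It therefore suffices to prove
$$\|(|F|-1)_+\|\ge t/20.\tag{7}$$

Suppose $t\le1/2$. The variable $F'=F-a'_\alpha\xi_\alpha$ is symmetric, is independent of $\xi_\alpha$, and has norm $\sigma t$. On the event $\xi_\alpha=s$, which has probability above $1/4$, we have $F-1\ge F'-t^2$. So the left side of (7) is at least $\frac12(\sigma t/\sqrt2-t^2)\ge t/10$.

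Suppose $t>1/2$. The sum $m_4$ of the fourth powers of the entries of $a'$ is then below $3/4$. By independence, $\mathbb E F^4\ge\sigma^4(3-2m_4)\ge\frac32\sigma^4$. Also $\mathbb EF^6\le15$, because $\pi$ is symmetric and its even moments are at most those of a standard Gaussian. Therefore
$$0.4\le\mathbb E[F^4-F^2]\le2\,\mathbb E\big[|F|^3(|F|-1)_+\big]\le2\sqrt{15}\,\|(|F|-1)_+\|,$$
which gives (7) since $t\le1$. ∎

The last term of (6) now selects the component.

**Proposition 2.** *Let $i\in[N]$, $\tau\in[-1,1]^M$ and $\Delta>0$ satisfy*
$$\langle\tau,\omega_i-\omega\rangle\ge\Delta M\quad\text{for all }\omega\in\{0\}\cup\{\omega_{i'}:i'\ne i\}.$$
*Suppose $\epsilon\le ch^2\Delta$ and $(S,T)$ is $\epsilon$-optimal for $L_\tau$. Then $U_i$ can be estimated from $S$, and $V_i$ from $T$, with error probability at most $C\epsilon/h^2$.*

*Proof.* Let $(f,g)$ attain $v_{L_\tau}(S,T)$. Applying Lemma 1 to each dimension gives pairs $(\tilde f_j,\tilde g_j)=s_j(\xi_{\alpha_j},\eta_{\alpha_j})$ such that
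$$D:=\mathbb E|(f,g)-(\tilde f,\tilde g)|^2\le C\sum_j\ell(f_j,g_j).$$
By (5), and since $\kappa$ is small,
$$L_\tau(f,g)/c_0\ge cD-\kappa h^2\,\mathbb E[A_\tau(\tilde f,\tilde g)].\tag{8}$$
We evaluate the last expectation in four cases.

1. *Two of the $\alpha_j$ coincide.* Two entries of $\tilde f$ then have the same modulus. Hence $(\tilde f,\tilde g)\notin\Pi$, and the expectation is zero.
2. *The $\alpha_j$ are distinct and involve more than one component.* Each component involved contributes a proper subset $J\subset[k]$ of the dimensions. By (A1), the density of $(\tilde f,\tilde g)$ with respect to $\pi^{2k}$ is the product of the factors $1+\frac1{2k}\sum_{j\in J}u_jv_j$. This is affine in $u_1$, so the expectation is zero.
3. *$(\tilde f,\tilde g)=(PU_{i'},PV_{i'})$ for a signed permutation $P$ other than the identity.* Points of $I_1\times\dots\times I_k$ have positive, strictly increasing entries, so $P$ maps this set off itself. On $\Pi$, the density of $(\tilde f,\tilde g)$ is thus $1+\langle u,v\rangle/(2k)$, and the expectation is again zero.
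4. *$(\tilde f,\tilde g)=(U_{i'},V_{i'})$.* By (A1) and (A2), the expectation is $\rho\beta\langle\tau,\omega_{i'}\rangle/(2M)$.

Set $\omega=0$ in the first three cases and $\omega=\omega_{i'}$ in the fourth. Since $L_\tau(f,g)\le L_\tau(U_i,V_i)+\epsilon$, (8) yields
$$cD+\frac{\kappa\rho\beta h^2}{2M}\langle\tau,\omega_i-\omega\rangle\le\frac\epsilon{c_0}.$$
If $\epsilon<c_0\kappa\rho\beta h^2\Delta/2$, this forces $(\tilde f,\tilde g)=(U_i,V_i)$ and $D\le C\epsilon$. Now round $f$ and $g$ to nearest points of the support of $\pi^k$. These points are at least $h$ apart, so each rounding errs with probability at most $4D/h^2$. ∎

### C. The Lower Bound

**Theorem 1.** *Let $0<\delta<1$. There are $c,\epsilon_0>0$, depending only on $k$ and $\delta$, with the following property. For each $0<\epsilon<\epsilon_0$, some source has*
$$H(f^*(X))=H(g^*(Y))\ge\exp(c\,\epsilon^{-k}),$$
*and every $\epsilon$-universal interface for this source satisfies*
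$$I(S;X)\ge(1-\delta)H(f^*(X)),\qquad I(T;Y)\ge(1-\delta)H(g^*(Y)).$$

*Proof.* Take $n=\lfloor c_1/\sqrt\epsilon\rfloor$, with $c_1$ chosen below. By Hoeffding's inequality, at most a fraction $e^{-M/8}$ of $\{\pm1\}^M$ has inner product above $M/2$ with a given sign vector. Greedy selection therefore gives $N\ge e^{M/8}$ sign vectors $\omega_i$ with pairwise inner products at most $M/2$. We use them in (3). By Property 1, both entropies in the statement equal $NH(U_1)\ge N\log2$. Since $M=n^{2k}$, the first claim follows.

Let $(S,T)$ be $\epsilon$-universal. By Property 2, it is $\epsilon$-optimal for every $L_{\omega_i}$. Since $\epsilon/h^2\le64k^2c_1^2$, we can choose $c_1$ so that Proposition 2 applies with $\tau=\omega_i$ and $\Delta=1/2$, and gives error probability at most $\delta/400$. Fano's inequality and the definition of $\pi$ yield
$$H(U_i|S)\le\log2+\frac{\delta k}{400}\log(8kn+2),\qquad H(U_i)\ge\frac k{100}\log(8kn).$$
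For small $\epsilon$, it follows that $H(U_i|S)\le\delta H(U_i)$ for all $i$. Hence $H(X|S)\le\sum_iH(U_i|S)\le\delta H(X)$. The argument for $T$ is the same. ∎

Since $\log|\mathcal S|\ge I(S;X)$, this proves the lower bound in (1).

**Remark 1.** The final entropy step is the usual one for recovering independent coordinates, as in [4], [5]. Proposition 2 is what makes it available for losses that see only a law. The hard losses are smooth, and each differs by only $O(\epsilon)$ from one fixed sum of negative H-scores with weight decay.

## V. Universal Interfaces With the Optimal Exponent

For the upper bound, we group the laws on $\Omega$ into classes on which every loss is nearly constant, and store one feature pair per class. Grouping by $W_1$ ignores (D2) and gives only the exponent $2k$. To reach the exponent $k$, we use Proposition 1 and bound the sup-norm covering numbers of $\mathcal G$.

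### A. Local Averaging

A convex function can be averaged over large sets with little change in its value. The sets below are versions of Macbeath regions. Bounding such regions through polar volumes is an idea used in polytope approximation [12].

**Lemma 2.** *Let $\varphi\colon Q\to\mathbb R$ be convex and $1$-Lipschitz, and let $0<\theta\le1$. There are convex bodies $B(u)\subset Q$, $u\in Q$, such that:*

1. *the centroid of $B(u)$ is $u/(1+\theta)$;*
2. *the average of $\varphi$ over $B(u)$ is at most $\varphi(u)+C\theta$;*
3. *$\operatorname{vol}B(u)\ge c\theta^k$, and $\int_Q(\operatorname{vol}B(u))^{-2}du\le C\theta^{-k}$.*

*Proof.* The function $\Phi_0(x)=\min_{u\in Q}\{\varphi(u)+|x-u|\}$ is a convex $1$-Lipschitz extension of $\varphi$ to $\mathbb R^k$. Let $\Phi=\Phi_0+\operatorname{dist}(\cdot,Q)$, and for $u\in Q$ define
$$\mathcal D(u)=\{p:\Phi(x)\ge\Phi(u)+\langle p,x-u\rangle-\theta\ \text{ for all }x\in\mathbb R^k\}.$$
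This closed convex set lies in the ball of radius $2$. Let $p_0$ be a subgradient of $\Phi_0$ at $u$, and hence also of $\Phi$. Since $|x-u|\le\operatorname{dist}(x,Q)+2\sqrt k$, the set $\mathcal D(u)$ contains the ball of radius $\theta/(2\sqrt k)$ around $p_0$. Its John ellipsoid, with center $o(u)$, satisfies
$$o(u)+\mathcal E(u)\subset\mathcal D(u)\subset o(u)+k\,\mathcal E(u).$$
Writing $\mathcal E^\circ$ for the polar of $\mathcal E$, we set
$$B_0(u)=\frac\theta{3k}\,\mathcal E(u)^\circ,\qquad B(u)=\frac{u+B_0(u)}{1+\theta}.$$
The first claim holds because $B_0(u)$ is symmetric.

Let $a\in B_0(u)$, let $q$ be a subgradient of $\Phi$ at $u+a$, and put $\Delta=\langle q-p_0,a\rangle$. The two subgradient inequalities give $\Phi(x)\ge\Phi(u)+\langle q,x-u\rangle-\Delta$ for all $x$. If $\Delta>\theta$, then $p=p_0+(\theta/\Delta)(q-p_0)$ belongs to $\mathcal D(u)$ and has $\langle p-p_0,a\rangle=\theta$. This is impossible, since $p-p_0\in2k\,\mathcal E(u)$. Hence $\Delta\le\theta$, and
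$$\Phi(u+a)\le\Phi(u)+\langle q,a\rangle\le\varphi(u)+\langle p_0,a\rangle+\theta.\tag{9}$$
As $\Phi_0(u+a)\ge\varphi(u)+\langle p_0,a\rangle$, we get $\operatorname{dist}(u+a,Q)\le\theta$, so $B(u)\subset Q$. Averaging (9) over $a$ and using that $\Phi$ is $2$-Lipschitz gives the second claim.

For the third claim, note that $\operatorname{vol}\mathcal E\cdot\operatorname{vol}\mathcal E^\circ$ is the same for all centered ellipsoids. Therefore
$$\operatorname{vol}B(u)\ge c\,\theta^k/\operatorname{vol}\mathcal E(u),\tag{10}$$
and $\operatorname{vol}\mathcal E(u)\le C$ gives the pointwise bound.

Let $Q_p=\{u\in Q:p\in o(u)+\frac12\mathcal E(u)\}$, which is empty for $|p|>2$. For $u,u'\in Q_p$ and $y\in\frac12\mathcal E(u)$, we have $p+y\in\mathcal D(u)$ and $p\in\mathcal D(u')$. Adding the defining inequalities gives $\langle y,u'-u\rangle\le2\theta$. Thus $Q_p\subset u+4\theta\,\mathcal E(u)^\circ$, and so $\operatorname{vol}Q_p\cdot\operatorname{vol}\mathcal E(u)\le C\theta^k$ for every $u\in Q_p$. By Fubini's theorem,
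$$2^{-k}\int_Q(\operatorname{vol}\mathcal E(u))^2du=\int_{|p|\le2}\int_{Q_p}\operatorname{vol}\mathcal E(u)\,du\,dp\le C\theta^k.$$
Combining this with (10) completes the proof. ∎

The construction is Borel in $(\varphi,u)$, since $\mathcal D$ has a closed graph and the John ellipsoid depends continuously on the convex body.

For a biconvex function, the sets in one argument can vary rapidly with the other argument. We therefore average in the two arguments alternately, as in a bi-martingale [13], and stop when the volumes are balanced.

**Lemma 3.** *Let $\bar\gamma\in\mathcal G$ and $0<\delta\le1/2$. There are probability densities $K(z,\cdot)$ on $\Omega$, for $z\in\Omega$, and a function $W$ such that*
$$K(z,\cdot)\le W,\qquad\int_\Omega W\le C\delta^{-k}\log^{k+1}(1/\delta).$$
*Moreover, $K\gamma(z)=\int K(z,z')\gamma(z')dz'$ satisfies $K\gamma\ge\gamma-\delta$ for all $\gamma\in\mathcal G$, and $K\bar\gamma\le\bar\gamma+\delta$.*

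*Proof.* For $z=(u,v)$, let $B_1(z)$ be the body from Lemma 2 for $\bar\gamma(\cdot,v)$ at $u$. Let $B_2(z)$ be the body for $\bar\gamma(u,\cdot)$ at $v$. The functions $a_i=1/\operatorname{vol}B_i$ satisfy
$$2^{-k}\le a_i\le C\theta^{-k},\qquad\int_\Omega(a_1^2+a_2^2)\le C\theta^{-k}.$$
Start a chain at $Z_0=z$. At alternate steps, redraw the first argument uniformly from $B_1(Z_j)$, or the second uniformly from $B_2(Z_j)$. Let $t_j\in\{a_1(Z_j),a_2(Z_j)\}$ be the density used in the step leaving $Z_j$. Define the stopping time
$$j^*=\min\{j\ge2:t_{j-2}t_{j-1}\le2t_j^2\}.$$
If $j^*>J\ge2$, multiplying the reversed inequalities for $j=2,\dots,J$ gives
$$2^{J-1}<\frac{t_0t_1^2}{t_{J-1}t_J^2}\le C\theta^{-3k}.$$
Hence $j^*\le J$ always holds for a suitable integer $J\le C\log(2/\theta)$.

Two successive steps redraw both arguments. Given $Z_0,\dots,Z_{j-2}$, the point $Z_j$ therefore determines $Z_{j-1}$, and has Lebesgue density $t_{j-2}t_{j-1}$ on the set that it can reach. On the event $j^*=j$, this density is at most $2(a_1^2+a_2^2)(Z_j)$. Summing over $j$, we see that $Z_{j^*}$ has a density $K(z,\cdot)\le W:=2J(a_1^2+a_2^2)$.

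By Jensen's inequality and the first claim of Lemma 2, the conditional mean increment of any $\gamma\in\mathcal G$ in one step is at least $-C\theta$. By the second claim, that of $\bar\gamma$ is at most $C\theta$. Optional stopping gives $K\gamma\ge\gamma-CJ\theta$ and $K\bar\gamma\le\bar\gamma+CJ\theta$. It remains to take $\theta=c\delta/\log(1/\delta)$. ∎

### B. Covering Functions and Laws

Jointly convex Lipschitz functions on $\Omega$ have sup-norm entropy of order $\epsilon^{-k}$ [14]. The larger class $\mathcal G$ has the same exponent.

**Lemma 4.** *For $0<\epsilon\le1/2$, we have $\log\mathsf N(\mathcal G,\epsilon)\le C\epsilon^{-k}\log^{k+3}(1/\epsilon)$.*

*Proof.* Fix $\gamma_0\in\mathcal G$ and $r\le1/2$, and let $\mathcal H=\{\gamma\in\mathcal G:\|\gamma-\gamma_0\|_\infty\le r\}$. Suppose the functions $\gamma_s\in\mathcal H$ shatter $z_1,\dots,z_m$ with margin $r/32$. Draw $s$ uniformly, and apply Lemma 3 with $\bar\gamma=\mathbb E\gamma_s$ and $\delta=r/192$.

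The variable $(K\gamma_s-\gamma_s)(z_i)$ is at least $-\delta$ and has mean at most $\delta$. Its mean absolute value is thus at most $3\delta=r/64$. Since $\mathbb Es_i=0$, we obtain
$$\frac{rm}{64}\le\mathbb E\sum_is_i\,K(\gamma_s-\gamma_0)(z_i)\le r\int\mathbb E\Big|\sum_is_iK(z_i,z)\Big|dz.$$
Two applications of the Cauchy–Schwarz inequality bound the last integral by
$$\int\Big(W(z)\sum_iK(z_i,z)\Big)^{1/2}dz\le\Big(m\int W\Big)^{1/2}.$$
Therefore $m\le Cr^{-k}\log^{k+1}(1/r)$.

Apply Fact 2 to $(\mathcal H-\gamma_0)/r$ on an $r/8$-net of $\Omega$ with at most $Cr^{-2k}$ points. Two functions of $\mathcal H$ in the same covering ball differ by at most $r/4$ on the net, and hence by at most $r/2$ on $\Omega$. So $\mathcal H$ is covered by $\exp(Cr^{-k}\log^{k+3}(1/r))$ balls of radius $r/2$ with centers in $\mathcal G$. Starting from a finite $1/2$-net of $\mathcal G$ and summing the logarithms over dyadic $r\ge\epsilon$ proves the lemma. ∎

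We pass from functions to laws by the uniform convexity method for entropy duality of Bourgain et al. [15].

**Proposition 3.** *For $0<\epsilon\le1/2$, the finitely supported laws on $\Omega$ can be divided into at most $\exp(C\epsilon^{-k}\log^{2k+4}(1/\epsilon))$ classes, on each of which every $L\in\mathscr L_k$ varies by at most $\epsilon$.*

*Proof.* Let $\delta=\epsilon/4$, and take a $\delta$-net of $\Omega$ with $n\le C\epsilon^{-2k}$ points. Let $G\subset\mathbb R^n$ be the restriction of $\mathcal G-\mathcal G$ to the net. It is compact, convex and symmetric, and it defines the seminorm $\|x\|_G=\max_{y\in G}\langle y,x\rangle$. Moving a law to the net changes the integral of each $\gamma\in\mathcal G$ by at most $\delta$. By Proposition 1, it suffices to cover the probability simplex of $\mathbb R^n$ by $\|\cdot\|_G$-balls of radius $\delta$.

Let $q=\max(2,\log n)$, with conjugate exponent $p$. The unit ball $\mathcal B$ of $\ell_p^n$ contains the simplex, and we have $\|y\|_q\le e\|y\|_\infty$ and $\|x\|_G\le C\|x\|_p$. The gradient $J$ of $\frac12\|\cdot\|_q^2$ has the standard properties
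$$\langle y,J(y)\rangle=\|y\|_q^2,\qquad\|J(y)-J(y')\|_p\le(q-1)\|y-y'\|_q.$$
Given $x\in\mathcal B$, let $y$ maximize $\langle y,x\rangle-\frac12\|y\|_q^2$ over $G/\delta$. For all $y'\in G/\delta$, first-order optimality gives
$$\langle y',x-J(y)\rangle\le\langle y,x-J(y)\rangle\le\|y\|_q-\|y\|_q^2\le\tfrac14.$$
That is, $\|x-J(y)\|_G\le\delta/4$.

Let $\mathcal N$ be a smallest sup-norm $1/(2eq)$-net of $G/\delta$. Then $J(y)$ is within $1/2$ of $J(\mathcal N)$ in $\ell_p^n$, so
$$\mathcal B\subset J(\mathcal N)+\tfrac12\mathcal B+\{x:\|x\|_G\le\delta/4\}.$$
Iterating this inclusion $m$ times covers $\mathcal B$ by $|\mathcal N|^m$ balls of $\|\cdot\|_G$-radius $\delta/2+C2^{-m}$. This radius is at most $\delta$ for some $m\le C\log(1/\epsilon)$. Finally, Lemma 4 gives
$$\log|\mathcal N|\le2\log\mathsf N\big(\mathcal G,\delta/(4eq)\big)\le C\epsilon^{-k}\log^{2k+3}(1/\epsilon).\qquad∎$$

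### C. The Upper Bound

**Theorem 2.** *For $0<\epsilon\le1/2$, every source has an $\epsilon$-universal interface of size at most $\exp(C\epsilon^{-k}\log^{2k+4}(1/\epsilon))$. Here $S$ and $T$ can be taken as vectors with entries in $[-1,1]$ that are functions of $f^*(X)$ and $g^*(Y)$, respectively. Their dimension obeys the same bound, and each adapter only selects $k$ coordinates.*

*Proof.* Apply Proposition 3 with accuracy $\epsilon/2$. From each class that contains the law of some pair $(\phi\circ f^*,\psi\circ g^*)$, choose one such pair. Round its entries to a grid of at most $C/\epsilon$ points in $[-1,1]$, moving the pair by at most $\epsilon/2$. Let $S$ and $T$ list the rounded first and second features. The size and dimension are at most $C\log(1/\epsilon)$ times the number of classes.

By Fact 1, each $L\in\mathscr L_k$ has a minimizer whose law lies in one of the represented classes. The chosen pair of that class has excess loss at most $\epsilon/2$, and rounding adds at most $\epsilon/2$. ∎

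Theorems 1 and 2 establish (1), and in particular the following limit.

**Corollary 1.** *For every $k\ge1$,*
$$\lim_{\epsilon\to0}\frac{\log\log R_k(\epsilon)}{\log(1/\epsilon)}=k.$$

**Remark 2.** We do not know whether a logarithmic factor is needed in (1). The bounds concern the worst source and the whole family $\mathscr L_k$. Particular sources or smaller families can admit much smaller interfaces.

## VI. Limits of Learning With Feature Adapters

### A. Interface Dimension

One real coordinate can encode any finite alphabet, so a lower bound on dimension needs some regularity of the adapters. A Lipschitz condition is enough.

**Corollary 2.** *For all small $\epsilon$, there is a source with the following property. Suppose $S,T$ take values in $[-1,1]^m$, and each $L\in\mathscr L_k$ is minimized to within $\epsilon$ by adapters $[-1,1]^m\to Q$ that are $\Lambda$-Lipschitz with respect to the maximum norm on their domain, where $\Lambda\ge1$. Then*
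$$m\ge\frac{\exp(c\,\epsilon^{-k})}{\log(C\Lambda/\epsilon)}.$$

*Proof.* Take the source of Theorem 1 with accuracy $3\epsilon$ and $\delta=1/2$. Round each entry of $S,T$ to a grid, with error at most $\epsilon/\Lambda$. Each adapter output moves by at most $\epsilon$. The rounded interface is therefore $3\epsilon$-universal, and its size is at most $2m\log(C\Lambda/\epsilon)$. Theorem 1 gives the claim. ∎

By Theorem 2, adapters that merely select coordinates attain the same exponent. Nonlinear Lipschitz adapters thus cannot improve the worst-case exponent of a list of precomputed features.

### B. Inference-Time Hyperparameter Tuning

Given $L^0,\dots,L^d\in\mathscr L_k$, consider the regularized losses
$$L^{(\lambda)}=L^0+\sum_{j=1}^d\lambda_jL^j,\qquad\lambda\in[0,1]^d.$$
Let $R_{k,d}(\epsilon)$ be the supremum, over sources and such families, of the least size of an interface that is $\epsilon$-optimal for every $L^{(\lambda)}$. The order $\epsilon^{-d/2}$ is familiar as a count of approximate solutions in parameterized optimization [16], [17]. Proposition 2 shows that these solutions can carry independent information, so that the same order is needed in bits.

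**Theorem 3.** *For $d\ge1$ and all small $\epsilon$, with constants depending only on $k$ and $d$,*
$$c\,\epsilon^{-d/2}\le R_{k,d}(\epsilon)\le C\epsilon^{-d/2}\log(1/\epsilon).$$

*Proof.* For a given source, the vectors $(L^0(f,g),\dots,L^d(f,g))$ form a compact set of diameter at most $C$. Apply Fact 3 to its convex hull, and then Carathéodory's theorem to each selected point. This gives at most $C\epsilon^{-d/2}$ feature pairs whose loss vectors have a convex hull within $\epsilon/(2\sqrt{d+1})$ of the whole set. Since $L^{(\lambda)}$ is the inner product of the loss vector with $(1,\lambda)$, one of these pairs minimizes it to within $\epsilon/2$. Rounding and listing the pairs, as in Theorem 2, gives the upper bound.

For the lower bound, fix $n$ with $M\ge d+1$. In (6), take $L^0=L_{-e_{d+1}}$ and $L^j=L_{e_j/d}$, where the $e_j$ are the standard basis vectors of $\mathbb R^M$. Define
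$$\tau(\lambda)=\frac{(\lambda/d,\,-1,\,0,\dots,0)}{1+\sum_j\lambda_j},\qquad\omega(\lambda)=\Big(\lambda,\,\frac{|\lambda|^2}{2d},\,0,\dots,0\Big).$$
As $L_\tau$ is affine in $\tau$, we have $L^{(\lambda)}=(1+\sum_j\lambda_j)L_{\tau(\lambda)}$. An interface that is $\epsilon$-optimal for $L^{(\lambda)}$ is therefore $\epsilon$-optimal for $L_{\tau(\lambda)}$. Moreover, $\omega(0)=0$ and
$$\langle\tau(\lambda),\omega(\lambda)-\omega(\lambda')\rangle=\frac{|\lambda-\lambda'|^2}{2d(1+\sum_j\lambda_j)}.$$

Let $r=C_1\sqrt\epsilon$. Form the source (3) from the $N=\lfloor1/r\rfloor^d$ vectors $\omega(\lambda)$ with $\lambda\in\{r,2r,\dots\}^d\cap[0,1]^d$. For large $C_1$, Proposition 2 applies to every component, with $\Delta=r^2/(2d(d+1)M)$. Each $U_i$ can then be estimated from $S$ with error probability $O(\epsilon)$. Its alphabet is now fixed, so Fano's inequality gives $H(U_i|S)\le H(U_i)/2$ for small $\epsilon$. Hence $\log|\mathcal S|\ge I(S;X)\ge\frac N2\log2\ge c\,\epsilon^{-d/2}$. ∎
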